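# Approximating Joint Return Laws in Coupled-Dynamics Environments at Two-Branch Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

A joint Markov decision process (JMDP) with $d$ actions assigns each state a joint law of $d$ counterfactual returns. For a general law in $\mathbb R^d$, $n$ particles give Wasserstein error of order $n^{-1/d}$ and no guarantee in total variation. This paper asks whether joint return laws also become harder to approximate as actions are added. We consider finite outcome tables and deterministic policies under which the branches eventually meet. We prove that the joint law of all action gaps can be approximated in total variation at a polynomial rate determined by one two-branch matrix. For generic rewards and discount factors the exponent is exact, and it equals that of the hardest single gap. The full return law has Wasserstein rates whose exponents are likewise independent of $d$. This fails if tables at different states are only pairwise independent. Under a separation condition, we also find the exact Wasserstein exponent for every number of branches. Once one added branch leaves it unchanged, no further branch changes it.

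## 1 Introduction

A JMDP records what every action would produce under one draw of the environment's randomness (Kaya et al., 2026a). Kaya et al. (2026b) define a distributional optimality operator for this model. They prove that its iterates converge in Wasserstein distance to the optimal joint return law when the optimal policy is unique. The operator is nonparametric, and the supports of its iterates grow. Their experiments therefore turn to moments in a four-action gridworld and to a fixed set of particles in a continuous task. They do not study how many particles a joint return law needs.

General theory is pessimistic, because each action adds a coordinate and the worst-case error in $d$ dimensions is of order $n^{-1/d}$. Moreover, Wasserstein accuracy does not control the probability that one action beats another, or that it beats all others. Such probabilities call for a total variation guarantee on the differences between returns.

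The JMDP coupling has more structure than a general law. Under a deterministic policy, branches that meet stay together. Once all of them have met, their return differences are fixed, so the joint law is carried by countably many parallel lines. This alone gives no rate, since the mass may be spread very thinly over the lines. We show that its spread is governed by just two branches, however many are present.

**Contributions.**

- We prove that the Rényi entropy of the history of $k$ coalescing branches is at most $k-1$ times the largest two-branch value, for every order in $(0,1)$.
- We derive explicit particle and Monte Carlo bounds, in total variation for the gaps and in Wasserstein distance for the returns. Their exponents depend on neither $d$ nor the discount factor.
- We show that a single scalar gap generically attains the total variation exponents.
- We determine the Wasserstein exponent for $k$ branches under separation, and prove that it stops changing permanently as soon as it repeats.
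- We give a coupling with the same two-branch laws as a JMDP whose Wasserstein exponent is $O(\log d/d)$, while that of the JMDP is at least one.

## 2 Related work

**Joint and multivariate returns.** Kaya et al. (2026a) evaluate mixed moments and use them to bound probabilities of superiority. Kaya et al. (2026b) introduce the configuration-indexed laws studied here. Neither paper gives rates for finite representations of these laws. For vector rewards, Wiltzer et al. (2024) obtain a particle rate $\widetilde O(n^{-1/2})$ in maximum mean discrepancy. That metric does not control total variation, and it does not yield a dimension-free Wasserstein exponent.

**Approximation of measures.** The worst-case Wasserstein rate $n^{-1/d}$ is classical for optimal particles (Graf and Luschgy, 2000) and, when $d\ge3$, for empirical measures in $W_1$ (Dudley, 1969). For discrete laws, power sums of the atom masses control best $n$-term approximation (DeVore, 1998) and empirical convergence (Berend and Kontorovich, 2013; Cohen et al., 2020). We use these standard conversions, and our task is to bound the power sums. Kesseböhmer and Zhu (2014) compute the quantization dimension of separated Markov-type measures from spectral radii, including the reducible case. The separated case of Theorem 3 is a formula of their type, and our stopping arguments follow that literature.

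**Coalescence and non-colliding particles.** After the first step, JMDP branches are independent Markov chains that merge on meeting. Such systems underlie coupling from the past (Propp and Wilson, 1996; Grimmett and Holmes, 2025). A union bound reduces their coalescence time to pairs. It does not bound the Rényi entropy of their histories, and Rényi entropy is not subadditive. Our proof builds a potential from the cycle case of the generalized Hölder inequality of Finner (1992). Wei (2026) and Jiang (2026) prove that growth rates of certain continuous-time particle semigroups are concave in the particle number. Proposition 4 applies their method to simultaneous discrete steps.

## 3 Preliminaries

### 3.1 Joint return laws and their approximation

**Definition 1.** A JMDP with finite tables consists of finite sets $\mathcal S$ and $\mathcal A$, a discount factor $\gamma\in(0,1)$, and, for each state $s$, a finitely supported law $J(\cdot\mid s)$ of tables $((R^a,S'^a))_{a\in\mathcal A}\in([0,1]\times\mathcal S)^{\mathcal A}$.

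Tables are finite whenever the reward is a function of the state, action and successor. Throughout, we fix a deterministic stationary policy $\pi$ and write $H=1/(1-\gamma)$.

A configuration is a tuple $h=((s_i,a_i))_{i=1}^d\in\mathcal H_d=(\mathcal S\times\mathcal A)^d$. At each time, every state draws an independent table. Branch $i$ starts at $X_0^i=s_i$ and reads the table of its current state. It uses action $a_i$ at time zero and $\pi(X^i_t)$ afterwards. Let $Z_i$ be its discounted return. The *joint return law* and the *gap law* are

$$\eta(h)=\operatorname{Law}(Z_1,\ldots,Z_d),\qquad \nu(h)=\operatorname{Law}(Z_2-Z_1,\ldots,Z_d-Z_1).$$

The main case is $h=((s,a))_{a\in\mathcal A}$, where the gap law determines the probability of every ranking of the actions at $s$. If $\pi$ is the unique optimal policy, then $\eta$ is the limit in Theorem 1 of Kaya et al. (2026b).

Let $W_p$, $p\ge1$, be the Wasserstein distance for $\|\cdot\|_\infty$. We write $e_{n,p}(\xi)$ and $e_n^{\rm TV}(\xi)$ for the $W_p$ and total variation distances from $\xi$ to the set of laws with at most $n$ atoms. Equivalently,

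$$e_{n,p}(\xi)^p=\inf_{|C|\le n}\mathbb E_{Z\sim\xi}\bigl[\operatorname{dist}(Z,C)^p\bigr].$$

The empirical law of $n$ independent samples from $\xi$ is $\hat\xi_n$.

### 3.2 Paths of several branches

Let $E_x$ be the set of possible reward–successor outcomes of action $\pi(x)$ at $x$. We call its elements edges and regard edges at different states as different. An edge $e$ has reward $r_e$, successor $e^+$ and probability $m_e\ge m_{\min}>0$.

Fix a tuple $\mathbf x$ of $k$ distinct states. A *$k$-path* $w$ of length $|w|=t$ consists of $t$ consecutive edges from each $x_i$, such that the $k$ current states are distinct at times $0,\ldots,t-1$. It is *open* if they are also distinct at time $t$, and *closed* otherwise. Its probability $m(w)$ is the product of its edge probabilities.

For $q\in[0,1]$, define

$$A_q(x,y)=\sum_{e\in E_x:\,e^+=y}m_e^q,\qquad B_{k,q}(\mathbf x,\mathbf y)=\prod_{i=1}^kA_q(x_i,y_i),$$

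where $\mathbf x,\mathbf y$ range over $k$-tuples of distinct states. Then $B_{k,q}^t(\mathbf x,\mathbf y)$ is the sum of $m(w)^q$ over open paths of length $t$ from $\mathbf x$ to $\mathbf y$. We write $\rho(\cdot)$ for the spectral radius. For $B_{k,q}$ and its principal submatrices, it is continuous and nonincreasing in $q$.

Both of our general lower bounds use the following count.

**Proposition 1.** *Let $\mathcal X$ be a set of $k$-tuples of distinct states that open paths cannot leave, and let $B_q$ be the restriction of $B_{k,q}$ to $\mathcal X$. Suppose $\theta\in(0,1]$ and $q\in(0,1)$ satisfy $\theta\rho(B_1)<1$ and $\theta^q\rho(B_q)=1$. Then there is $\mathbf x\in\mathcal X$ such that, for every $u\in(0,1)$, there are at least $u^{-q}$ open paths from $\mathbf x$, none a prefix of another, with*

$$\theta m_{\min}^k\,u\le\theta^{|w|}m(w)\le u.$$

*Proof.* By Perron–Frobenius, $\theta^qB_qv=v$ for some $v\ge0$ with maximum entry $v(\mathbf x)=1$. Put $c(w)=\theta^{|w|}m(w)$, and give an open path ending at $\mathbf y$ the weight $c(w)^qv(\mathbf y)$. This weight equals the total weight of its open one-step extensions.

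Starting from the empty path at $\mathbf x$, repeatedly replace each path with $c(w)>u$ by these extensions. The process ends, since $c(w)\le\theta^{|w|}\|B_1^{|w|}\|_\infty\to0$. The final family is prefix-free and satisfies the displayed bounds. Its weights sum to one, and each is at most $u^q$. ∎

## 4 Two-branch rates for joint return laws

Fix $h\in\mathcal H_d$ with $d\ge2$, and write $\eta=\eta(h)$ and $\nu=\nu(h)$.

**Condition 1 (Coalescence).** *Almost surely, all branches from $h$ occupy one state at some time $t\ge1$.*

This holds if the state chain of $\pi$ has a single recurrent class and that class is aperiodic. In particular, it holds if $\pi$ reaches a common absorbing terminal state.

Let $\mathcal R$ be the set of ordered pairs of distinct states that two branches occupy with positive probability at some common time $t\ge1$. Open 2-paths cannot leave $\mathcal R$. Let $B_q^h$ be the restriction of $B_{2,q}$ to $\mathcal R$, with spectral radius zero if $\mathcal R$ is empty. Define the *two-branch exponent*

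$$q_*=\inf\{q\in[0,1]:\rho(B_q^h)<1\}.$$

Condition 1 gives $(B_1^h)^t\to0$, so $q_*<1$. Note that $q_*$ does not involve $\gamma$.

A *history* from a tuple of distinct states lists the edges drawn at the occupied states until only one state is occupied. Its probability $m(\omega)$ counts each drawn edge once, however many branches use it. Two-branch histories are exactly the closed 2-paths.

For $(x,y)\in\mathcal R$, let $\varphi_q(x,y)=\sum_\omega m(\omega)^q$, summed over histories from $(x,y)$. This sum is at least one. For $q>q_*$ it is finite, being a convergent geometric series in $B_q^h$, and it is the unique solution of the linear system

$$\varphi_q(x,y)=\sum_{e\in E_x,\,f\in E_y}(m_em_f)^q\,\varphi_q(e^+,f^+),\qquad \varphi_q(z,z)=1.\tag{1}$$

Let $K_q$ be the maximum of $\varphi_q$ on $\mathcal R$, with $K_q=1$ if $\mathcal R$ is empty.

**Proposition 2.** *Assume Condition 1 and let $q\in(0,1]$. If $\mathbf x$ consists of $k$ distinct states whose pairs all lie in $\mathcal R$, then its histories satisfy*

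$$\sum_\omega m(\omega)^q\le K_q^{\,k-1}.$$

*Proof.* We drop the subscript $q$ and may assume $K<\infty$. Consider tuples in which any two entries are equal or form a pair in $\mathcal R$. This class is preserved by transitions. For such a tuple of length $k\ge2$, define

$$U(\mathbf y)=K^{(k-2)/2}\prod_{i=1}^k\varphi(y_i,y_{i+1})^{1/2},\qquad y_{k+1}=y_1,$$

and put $U=1$ on tuples of length one. Then $1\le U\le K^{k-1}$.

Deleting an entry never increases $U$. For $k\ge3$, deletion removes a factor $K^{1/2}$ and two factors that are at least one, and it inserts one factor that is at most $K^{1/2}$. For $k=2$, the claim is $U\ge1$.

Now let $\mathbf x$ have $k\ge2$ distinct entries. Define matrices indexed by $E_{x_i}\times E_{x_{i+1}}$ by

$$F_i(e,f)=\bigl((m_em_f)^q\varphi(e^+,f^+)\bigr)^{1/2}.$$

By (1), the Frobenius norm of $F_i$ is $\varphi(x_i,x_{i+1})^{1/2}$. Cauchy–Schwarz and submultiplicativity of that norm give

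$$\sum_{e_1,\ldots,e_k}\Bigl(\prod_im_{e_i}^q\Bigr)U(e_1^+,\ldots,e_k^+)=K^{(k-2)/2}\operatorname{tr}(F_1\cdots F_k)\le K^{(k-2)/2}\prod_i\|F_i\|_{\rm F}=U(\mathbf x).\tag{2}$$

Let $\Phi_t(\mathbf x)$ be the sum of $m(\omega)^q$ over histories of at most $t$ steps. It equals one when $k=1$. When $k\ge2$, we have $\Phi_0(\mathbf x)=0$ and

$$\Phi_{t+1}(\mathbf x)=\sum_{e_1,\ldots,e_k}\Bigl(\prod_im_{e_i}^q\Bigr)\Phi_t(\mathbf y_e),$$

where $\mathbf y_e$ is $(e_1^+,\ldots,e_k^+)$ with repetitions deleted. The deletion property and (2) give $\Phi_t\le U$ by induction on $t$. Letting $t\to\infty$ proves the claim. ∎

For $q<1$, taking logarithms and dividing by $1-q$ gives the Rényi entropy statement in the introduction. To include the first step, let $o$ range over the finitely many possible vectors of rewards and successors at time zero, and set

$$M_q=K_q^{\,d-1}\sum_o\Pr(o)^q.$$

**Theorem 1.** *Assume Condition 1 and let $q\in(q_*,1)$. The gap law is purely atomic, and $\sum_g\nu(g)^q\le M_q$. For every $n\ge1$,*

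$$e_n^{\rm TV}(\nu)\le M_q^{1/q}\,n^{1-1/q}.\tag{3}$$

*If $q\ge1/(1+p)$, then*

$$e_{n,p}(\eta)^p\le H^pM_q^{1/q}\,n^{1-1/q}.\tag{4}$$

*If $q\ge1/2$, then*

$$\mathbb E\,{\rm TV}(\hat\nu_n,\nu)\le M_q\,n^{q-1},\qquad \mathbb E\,W_1(\hat\eta_n,\eta)\le3HM_q\,n^{q-1}.\tag{5}$$

*Proof.* After coalescence, all branches receive the same rewards. The gap vector is therefore a function of $o$ and the subsequent history, so it takes countably many values almost surely. Proposition 2 and the inequality $(a+b)^q\le a^q+b^q$ give $\sum_g\nu(g)^q\le M_q$.

Every atom outside the $n$ heaviest has mass at most $(M_q/n)^{1/q}$. Their total mass is thus at most $(M_q/n)^{(1-q)/q}M_q$. Moving this mass to the heaviest atom proves (3).

The points of $[0,H]^d$ with gap vector $g$ form a segment $I_g$ parallel to $(1,\ldots,1)$, of length at most $H$. Place $\lfloor n\nu(g)^q/M_q\rfloor$ points on $I_g$, at the midpoints of equal subintervals. If no segment receives a point, use one arbitrary point of the cube. This uses at most $n$ points, and every point of $I_g$ is within

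$$H\min\{1,\,M_q/(n\nu(g)^q)\}$$

of one of them. Since $(1-q)/q\le p$, we have $\min\{1,a\}^p\le a^{(1-q)/q}$ for $a>0$. Hence

$$e_{n,p}(\eta)^p\le H^p(M_q/n)^{(1-q)/q}\sum_g\nu(g)^q,$$

which proves (4).

Let $D=\hat\eta_n-\eta$. For a Borel set $I\subseteq I_g$ and $q\ge1/2$,

$$\mathbb E|D(I)|\le\min\bigl\{2\nu(g),\sqrt{\nu(g)/n}\bigr\}\le2\nu(g)^qn^{q-1}.\tag{6}$$

Taking $I=I_g$ and summing over $g$ gives the first bound in (5).

For the second, let $f$ be 1-Lipschitz and vanish at the center of the cube, so that $|f|\le H/2$ on the cube. Let $I_g(u)$ be the part of $I_g$ at distance greater than $u$ from its lower endpoint. Writing $f$ on $I_g$ as its endpoint value plus the integral of its derivative gives

$$\Bigl|\int_{I_g}f\,dD\Bigr|\le\frac H2|D(I_g)|+\int_0^H|D(I_g(u))|\,du.$$

The right side does not depend on $f$. Sum over $g$, apply Kantorovich–Rubinstein duality, and use (6). ∎

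The exponent has a simple bound. Suppose $|E_x|\le b$ for all $x$, with $b\ge2$, and let $\rho_0=\rho(B_1^h)$, which governs the probability that two branches have not yet met. At most $b^{2t}$ open paths of length $t$ leave a pair, so Hölder's inequality gives $\rho(B^h_q)\le b^{2(1-q)}\rho_0^q$. If $q_*>0$, it follows that

$$\frac1{q_*}-1\ge\frac{\log(1/\rho_0)}{2\log b}.$$

Thus (5) improves on the general exponent $1/d$ whenever $d>\max\{2,\,1+2\log b/\log(1/\rho_0)\}$. The total variation bounds have no counterpart for general laws in any dimension.

### 4.1 A matching lower bound

Coincidences among rewards can shrink the gap law. If all rewards are equal, for example, it is a point mass. The next condition excludes such cases.

**Condition 2 (Bounded coincidences).** *There is $L<\infty$ such that, from each pair in $\mathcal R$, at most $L$ histories give the same return difference.*

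Call a family of real numbers *generic* if it satisfies no nontrivial linear relation whose coefficients lie in $\mathbb Q(\gamma)$ and sum to zero. Almost every family is generic, even if one member, such as a terminal reward, is fixed at zero.

**Proposition 3.** *Let $\gamma$ be transcendental, or rational and different from $1/2$. Condition 2 holds if the edge rewards are generic. It also holds if rewards depend only on the current state and these state rewards are generic.*

*Proof.* A history $(e_t,f_t)_{t<\tau}$ gives the difference $\sum_er_eP_e(\gamma)$, where

$$P_e(z)=\sum_{t<\tau}\bigl(\mathbf 1\{e_t=e\}-\mathbf 1\{f_t=e\}\bigr)z^t,\qquad\sum_eP_e=0.$$

If a second history gives the same difference, genericity forces $P_e(\gamma)=P'_e(\gamma)$ for every $e$. The polynomial $P_e-P'_e$ has integer coefficients of absolute value at most two. If it is nonzero, it has no transcendental root, and its only possible rational root in $(0,1)$ is $1/2$. Hence $P_e=P'_e$. Since $e_t\ne f_t$, these polynomials determine the history, so $L=1$.

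For state rewards, index the polynomials by states. They then determine both state sequences before the meeting. An edge is now determined by its endpoints, so only the meeting state remains free, and $L=|\mathcal S|$ suffices. ∎

Let $\nu_{ij}$ be the law of the scalar gap $Z_i-Z_j$.

**Theorem 2.** *Assume Conditions 1 and 2, and suppose $q_*>0$. There are indices $i\ne j$ such that both $\xi=\nu$ and $\xi=\nu_{ij}$ satisfy*

$$e_n^{\rm TV}(\xi)=n^{1-1/q_*+o(1)},\qquad\mathbb E\,{\rm TV}(\hat\xi_n,\xi)=n^{-\min\{1/2,\,1-q_*\}+o(1)}.$$

*Proof.* The law $\nu_{ij}$ is an image of $\nu$, and taking images increases neither error. Theorem 1 gives the upper bounds for $\nu$. It remains to prove the lower bounds for one $\nu_{ij}$.

By continuity, $\rho(B^h_{q_*})=1$. Apply Proposition 1 with $\mathcal X=\mathcal R$ and $\theta=1$, and let $(x,y)$ be the resulting pair. Choose $i$, $j$, $t$ and one realization of the tables before time $t$ that has positive probability and places branches $i,j$ at $x,y$. On this event, $Z_i-Z_j$ is a fixed injective affine function of the return difference from $(x,y)$.

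Fix one history from each pair in $\mathcal R$, and use these to complete the open paths of Proposition 1. The completed histories are distinct because the open paths are prefix-free. By Condition 2, there is $c>0$ such that, for every $u\in(0,1)$,

$$\nu_{ij}\text{ has at least }u^{-q_*}/L\text{ atoms of mass at least }cu.\tag{7}$$

Take $u=(2Ln)^{-1/q_*}$. A law with $n$ atoms misses at least $n$ of the atoms in (7), so

$$e_n^{\rm TV}(\nu_{ij})\ge cn(2Ln)^{-1/q_*}.$$

For the empirical law, let $Y$ be the centered sample count of an atom of mass $m\le1/2$. Its variance is $V=nm(1-m)\ge nm/2$, and $\mathbb EY^4\le V+3V^2$. Hölder's inequality gives

$$\mathbb E|Y|\ge\frac{V^{3/2}}{(V+3V^2)^{1/2}}\ge\frac12\min\{V,\sqrt V\}.$$

The atom contributes $\mathbb E|Y|/(2n)$ to the expected total variation. One fixed atom therefore gives a lower bound of order $n^{-1/2}$. Taking $u=1/(2n)$ in (7) gives at least a constant times $n^{q_*}$ atoms, of which at most one has mass above $1/2$. Each of the others contributes at least a constant times $1/n$. This gives a lower bound of order $n^{q_*-1}$. ∎

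When $q_*=0$, Theorem 1 shows that $e_n^{\rm TV}(\nu)$ decays faster than every power of $n$. In both cases, the joint law of all gaps has the particle exponent of its hardest scalar gap.

## 5 Wasserstein dimension as branches are added

Wasserstein distance discounts late events, so its exact exponent can be better than (4) and can vary with the number of branches. We now describe this variation. Conditions 1 and 2 are not assumed in this section.

Fix $p\ge1$. Define the upper quantization dimension and its largest value over $k$ branches by

$$\dim_p\xi=\inf\{\kappa>0:e_{n,p}(\xi)=O(n^{-1/\kappa})\},\qquad\kappa_k=\max_{h\in\mathcal H_k}\dim_p\eta(h),\qquad\kappa_0=0.$$

Let $\lambda_k(q)=\rho(B_{k,q})$, with $\lambda_0=1$ and $\lambda_k=0$ for $k>|\mathcal S|$. For $k\ge1$, put

$$q_k=\min\{q\in[0,1]:\gamma^{pq}\lambda_k(q)\le1\},\qquad\sigma_k=\frac{pq_k}{1-q_k}.$$

Since $\lambda_k(1)\le1$, we have $q_k<1$. If $q_k>0$, then $\gamma^{pq_k}\lambda_k(q_k)=1$.

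Write $\mu_{\mathbf x}$ for the joint return law of branches that start at the states $\mathbf x$ and follow $\pi$ from time zero.

**Condition 3 (Separation).** *For every state $x$, the compact sets $r_e+\gamma\operatorname{supp}\mu_{e^+}$, $e\in E_x$, are pairwise disjoint.*

For example, this holds if the rewards of distinct edges at each state differ by more than $\gamma/(1-\gamma)$.

**Theorem 3.** *For every $k\ge1$,*

$$\kappa_{k-1}\le\kappa_k\le\max\{\kappa_{k-1},\sigma_k\}.$$

*Under Condition 3, $\kappa_k=\max_{1\le j\le k}\sigma_j$.*

*Proof.* Lipschitz images do not increase $\dim_p$, and the dimension of a finite mixture is at most the largest dimension of a component. Conditioning on the first step writes each $\eta(h)$, $h\in\mathcal H_k$, as a finite mixture of affine images of laws $\mu_{\mathbf x}$, where $\mathbf x$ consists of at most $k$ distinct states. Conversely, each such $\mu_{\mathbf x}$ is a projection of some $\eta(h)$. Thus $\kappa_k$ is the largest dimension of these laws $\mu_{\mathbf x}$, and it is nondecreasing in $k$.

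For the upper bound, it suffices to consider a tuple $\mathbf x$ of exactly $k$ distinct states. Fix $\kappa>\max\{\kappa_{k-1},\sigma_k\}$ and set $q=\kappa/(\kappa+p)>q_k$. Then $\gamma^{pq}\lambda_k(q)<1$. With $c(w)=\gamma^{p|w|}m(w)$, the sum of $c(w)^q$ over open $k$-paths from $\mathbf x$ is therefore finite. Each closed path is one of boundedly many extensions of an open path, so the sum over all $k$-paths is finite too.

Given $u\in(0,1)$, stop the branches as soon as their path is closed or satisfies $c(w)\le u$. The stopped paths form a finite partition of the sample space. Conditional on $w$, the return vector is a fixed vector plus $\gamma^{|w|}$ times the continuation return. We allocate points to each $w$ as follows, with $C$ denoting constants independent of $u$ and $w$.

- If $c(w)\le u$, use one point. The contribution to the $p$th power error is at most $H^pc(w)\le H^pu^{1-q}c(w)^q$. Since $c(w)\ge\gamma^pm_{\min}^ku$, the number of points is at most $C(c(w)/u)^q$.
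- If $c(w)>u$, the path is closed, so the continuation has at most $k-1$ distinct states. Use $n_w=\lceil(c(w)/u)^q\rceil\le2(c(w)/u)^q$ points. Since $\kappa>\kappa_{k-1}$ and $pq/\kappa=1-q$, the contribution is at most $Cc(w)n_w^{-p/\kappa}\le Cu^{1-q}c(w)^q$.

In total, $O(u^{-q})$ points give $p$th power error $O(u^{1-q})$. Hence $e_{n,p}(\mu_{\mathbf x})=O(n^{-1/\kappa})$, which proves the upper bound.

Now assume Condition 3, and let $\Delta>0$ be a lower bound on the distances between its disjoint sets. We must show $\kappa_k\ge\sigma_k$, and may assume $q_k>0$. Apply Proposition 1 to all $k$-tuples of distinct states, with $\theta=\gamma^p$, $q=q_k$ and $u=(2n)^{-1/q_k}$. This gives a tuple $\mathbf x$, independent of $n$, and at least $2n$ paths.

Let $T_w$ be the support of the return vector conditional on the path $w$. Two of these paths $w,w'$ first differ at a time $t<\min\{|w|,|w'|\}$, when some branch takes different edges from the same state. Therefore

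$$\operatorname{dist}(T_w,T_{w'})\ge\Delta\gamma^t\ge\Delta\max\{\gamma^{|w|},\gamma^{|w'|}\}.$$

The open neighborhoods of the sets $T_w$ with radii $\Delta\gamma^{|w|}/2$ are thus disjoint. Any $n$ points miss at least $n$ of them, and each missed neighborhood contributes at least $(\Delta/2)^pc(w)\ge u/C$. Hence $e_{n,p}(\mu_{\mathbf x})^p\ge n^{1-1/q_k}/C$, and $\dim_p\mu_{\mathbf x}\ge\sigma_k$. ∎

Theorem 3 leaves open whether $\kappa_k$ can stay constant for a while and then increase again. The next proposition rules this out under separation. As in Wei (2026) and Jiang (2026), we prove log-concavity at finite times and pass to growth rates. The truncation step is due to Choe et al. (2004), and we include its proof.

**Proposition 4.** *For $q\in[0,1]$ and $k\ge1$, we have $\lambda_k(q)^2\ge\lambda_{k-1}(q)\lambda_{k+1}(q)$. If $\lambda_k(q)=0$, then $\lambda_{k+1}(q)=0$.*

*Proof.* Call a polynomial stable if it does not vanish when all its variables lie in the open upper half-plane. Let $N=|\mathcal S|$ and

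$$f_0(\zeta,z)=\prod_{x\in\mathcal S}(\zeta+z_x),$$

which is stable. Obtain $f_{t+1}$ from $f_t(\zeta,A_qz)$ by deleting all monomials divisible by some $z_x^2$. By induction,

$$f_t(\zeta,z)=\zeta^N+\sum_{k=1}^N\frac{\zeta^{N-k}}{k!}\sum_{\mathbf x,\mathbf y}B_{k,q}^t(\mathbf x,\mathbf y)\,z_{y_1}\cdots z_{y_k}.$$

The substitution preserves stability because the rows of $A_q$ are nonnegative and nonzero. We check the deletion one variable at a time.

By Hurwitz's theorem, setting $z_x=0$ in a stable polynomial gives a stable polynomial or zero. The monomial $\zeta^N$ excludes zero. Fix the other variables in the upper half-plane, and let $g(z_x)$ be the resulting polynomial. Then $g(0)\ne0$, and its roots $\xi_j$ lie in the closed lower half-plane. So $g'(0)/g(0)=-\sum_j1/\xi_j$ has nonpositive imaginary part. When $\operatorname{Im}z_x>0$, it follows that

$$g(0)+z_xg'(0)=z_xg(0)\Bigl(\frac1{z_x}+\frac{g'(0)}{g(0)}\Bigr)\ne0.$$

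Thus every $f_t$ is stable.

By Hurwitz's theorem again, $f_t(\zeta,1,\ldots,1)$ is stable. Its coefficients are real, so its roots are real. These coefficients are $a_0(t)=1$ and $a_k(t)=\mathbf 1^\top B_{k,q}^t\mathbf 1/k!$. Newton's inequalities give $a_k(t)^2\ge a_{k-1}(t)a_{k+1}(t)$. Gelfand's formula gives $a_k(t)^{1/t}\to\lambda_k(q)$, which proves the inequality.

If $\lambda_k(q)=0$, open $k$-paths have bounded length. The same then holds for open $(k+1)$-paths, so $\lambda_{k+1}(q)=0$. ∎

**Theorem 4.** *Let $j\ge1$. If $\sigma_{j+1}\le\kappa_j$, then $\kappa_k=\kappa_j$ for every $k\ge j$. Under Condition 3, it follows that*

$$\kappa_{j+1}=\kappa_j\quad\Longrightarrow\quad\kappa_k=\kappa_j\ \text{ for every }k\ge j.$$

*Proof.* Theorem 3 gives $\kappa_j\le\max_{i\le j}\sigma_i$. Hence $q:=q_{j+1}\le q_i$ for some $1\le i\le j$. If $q>0$, then

$$\lambda_{j+1}(q)=\gamma^{-pq}\le\lambda_i(q).$$

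If $q=0$, then $\lambda_{j+1}(q)\le1=\lambda_0(q)$. In both cases, $\lambda_{j+1}(q)$ is at most an earlier term. By Proposition 4, the sequence $\lambda_k(q)$ is nonincreasing for $k\ge j+1$.

For these $k$, we obtain $q_k\le q$ and so $\sigma_k\le\sigma_{j+1}\le\kappa_j$. Induction with Theorem 3 proves the first claim. Under Condition 3, the equality $\kappa_{j+1}=\kappa_j$ is equivalent to $\sigma_{j+1}\le\kappa_j$. ∎

**Corollary 4.1.** *Under Condition 3, $\kappa_k=\kappa_1$ for all $k\ge1$ if and only if $\sigma_2\le\sigma_1$.*

*Proof.* Theorem 3 gives $\kappa_1=\sigma_1$ and $\kappa_2=\max\{\sigma_1,\sigma_2\}$. Apply Theorem 4 with $j=1$. ∎

## 6 Examples

### 6.1 The windy gridworld

In the four-action gridworld of Kaya et al. (2026b), a gust of probability $1/4$ displaces the successor one column to the left. Treat the goal as absorbing, and take any policy that moves only right or down and never into a wall.

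Order the states by row and then by column. A move down increases the row. A move right either increases the column or, under a gust, leaves the state unchanged. Thus $A_q$ is triangular, with diagonal entries at most $4^{-q}$ except for the entry one at the goal. It follows that $\rho(B_{2,q})\le4^{-q}$, so $q_*=0$.

By Theorem 1, the joint law has $W_1$ particle error $O(n^{-1})$ and Monte Carlo error $O(n^{-1/2})$. The general four-dimensional bound for both is $O(n^{-1/4})$.

### 6.2 Parallel routes

At the start state, each of $d\ge2$ actions leads with reward zero to its own route state. With probability $\beta\in[1/2,1)$, a route state pays a fair bit and keeps the branch. Otherwise it pays zero and sends the branch to a common terminal state with zero reward.

With $\alpha=2(\beta/2)^q$, we have $\rho(B_q^h)=\max\{\alpha,\alpha^2\}$. Hence $1/q_*-1=\log_2(1/\beta)=:\vartheta$, and (4) gives, for every $d$,

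$$e_{n,1}(\eta)\le n^{-\vartheta+o(1)}.$$

Let $\gamma$ be rational with denominator $v$. Consider the $2^{dt}$ vectors

$$\Bigl(\sum_{j=1}^t\gamma^j\varepsilon_{a,j}\Bigr)_{a=1}^d,\qquad\varepsilon_{a,j}\in\{0,1\}.\tag{8}$$

They are distinct by the rational root theorem, and they lie in $v^{-t}\mathbb Z^d$. Each has mass at least $(1-\beta)^d(\beta/2)^{dt}$. Take the least $t$ with $2^{dt}\ge2n$. Any $n$ points leave at least half of these vectors at distance at least $v^{-t}/2$. Hence, for some $c>0$ independent of $n$,

$$e_{n,1}(\eta)\ge c\,n^{-\vartheta-(\log_2v)/d}.$$

So no exponent better than $\vartheta$ holds for all $d$, at any rational discount factor.

The routes are independent until absorption, so the sum in Proposition 2 for the $d$ route states equals $K_q^{d/2}$. Exponential growth in $d$ is therefore unavoidable in that proposition.

### 6.3 Pairwise independent tables

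Theorem 1 is not a consequence of the two-branch laws alone. In the previous example, take $\beta=1/2$ and $d=2^\ell-1$ with $\ell\ge2$. Label the routes by the nonzero vectors $a\in\mathbb F_2^\ell$. At each time, draw a uniform $V\in\mathbb F_2^\ell$, and let route $a$ keep its branch exactly when $\langle V,a\rangle=0$. Keep the reward bits independent.

Tables at distinct states are now pairwise independent, so every two branches have the same joint law as in the JMDP. All branches still coalesce, and the return law $\tilde\eta$ is still purely atomic.

However, each vector in (8) now has mass at least $c\,2^{-(\ell+d)t}$. To produce it, let $V=0$ for $t$ steps with the required bits, and then let $V$ run through a basis while all bits are zero. The same packing argument gives

$$e_{n,1}(\tilde\eta)\ge c\,n^{-(\ell+\log_2v)/d}.$$

For fixed $\gamma$, this exponent is $O(\log d/d)$, whereas the JMDP has error at most $n^{-1+o(1)}$. Mutual independence across states, which enters through (2), cannot be weakened to pairwise independence.

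## 7 Conclusion

For finite tables and coalescing branches, one two-branch matrix gives approximation rates for any number of counterfactual actions. Generically, the joint law of all gaps has the same total variation exponent as its hardest scalar gap. Under separation, the Wasserstein dimension increases strictly with the number of branches up to some point and is constant afterwards.

The results concern deterministic policies, and the constants in Theorem 1 can grow exponentially with the number of actions. The Monte Carlo lower bound applies to the empirical law and not to estimators that fit the model. Without separation, Theorem 3 gives only bounds, and the exact Wasserstein dimension remains open in general.
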